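# The Price of Projection in Gradient-based Text Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

MuCoLa generates text by taking a Langevin step in embedding space and projecting onto the nearest words. Du et al. (2023) showed that it can miss its target and introduced $p$-NCG, which normalizes over the vocabulary instead. We determine how much is lost by projecting, for chains with constant parameters and no Metropolis correction. For every finite vocabulary and quadratic energy, the small-step limit of MuCoLa is the target at exactly twice the temperature. Doubling the gradient removes this error, but the repaired sampler can be exponentially slow. Every vocabulary has a target on $N$ independent positions for which all step sizes and Gaussian noise levels need $\exp(\Omega(\sqrt N/\varepsilon))$ steps to reach a small total variation error $\varepsilon$. This bound is tight, and $p$-NCG needs only polynomially many steps. On explicit vocabularies, the separation extends to every noise law with identically distributed coordinates, if one sampler must serve a one-parameter family of targets. Finally, for large, nearly orthogonal vocabularies, fixed length, and bounded energies that are affine in each position, the doubled temperature already appears at step sizes that mix quickly.

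## 1 Introduction

Several methods for controlled generation treat text as a sample from an energy-based model and use gradients with respect to word embeddings to guide a Markov chain (Qin et al., 2022; Kumar et al., 2022; Amini et al., 2023). A gradient step leaves the vocabulary, so the sampler needs a way back. MuCoLa (Kumar et al., 2022) projects onto the nearest word.

Du et al. (2023) argue that MuCoLa is not *faithful*, meaning that its limiting distribution is not the target. Their general argument is that gradients at word embeddings do not determine the energy. They also compute the bias numerically on a five-spin Ising model. They then replace projection by normalization. The resulting sampler, $p$-NCG, is faithful on quadratic energies in the small-step limit, although its mixing time grows exponentially in the inverse step size.

These results do not separate the two approaches. For quadratic energies, gradients *do* determine energy differences, and both chains freeze as the step size shrinks. What does MuCoLa sample, and could better tuning make it as good as $p$-NCG?

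We answer both questions for unadjusted chains with constant parameters. On quadratic energies, MuCoLa's small-step limit is proportional to $\sqrt\pi$, whatever the embedding geometry (Theorem 1). Doubling the gradient therefore extends the convergence theorem of Du et al. to projection. However, on a suitable target over any vocabulary, no tuning avoids a running time exponential in $\sqrt N/\varepsilon$, while $p$-NCG is polynomial (Theorem 2). We also extend the lower bound to non-Gaussian noise on explicit vocabularies (Theorem 3), and identify a large-vocabulary regime in which the repair is efficient (Theorem 4). Earlier work is discussed in Appendix A.

## 2 Energy-based Models of Text

A vocabulary is a finite set $\mathcal V\subset\mathbb R^d$ of $V\ge2$ embeddings. A text is a point $x=(x_1,\dots,x_N)\in\mathcal V^N$. Given a differentiable energy $U$ on $\mathbb R^{Nd}$, write

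$$\pi_\kappa(x)\propto e^{-\kappa U(x)},\qquad x\in\mathcal V^N.$$

The target is $\pi=\pi_1$. It is *log-quadratic* when $U$ is a polynomial of degree at most two. In that case

$$U(y)-U(x)=\tfrac12\big(\nabla U(x)+\nabla U(y)\big)\cdot(y-x).\tag{1}$$

## 3 Text Generation by Projection

**MuCoLa.** We study the two-parameter family

$$x'=\operatorname{proj}_{\mathcal V^N}\big(x-\eta\nabla U(x)+\sigma\xi\big),\qquad \xi\sim\mathcal N(0,I),\tag{2}$$

with $\eta\in\mathbb R$ and $\sigma>0$. The projection acts on each position separately. All transition probabilities are positive, so there is a unique stationary distribution $\nu$. Put $\kappa=\eta/\sigma^2$. As formulated by Du et al., MuCoLa has $\eta=\alpha/2$ and $\sigma^2=\alpha$, so $\kappa=1/2$.

**$p$-NCG.** The unadjusted $p$-NCG chain draws $x'\in\mathcal V^N$ with probability proportional to

$$\exp\Big(-\tfrac12\nabla U(x)\cdot(x'-x)-\tfrac1{2\alpha}\|x'-x\|_p^p\Big).$$

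Let $Z_\alpha(x)$ be the normalizer. For quadratic $U$, identity (1) makes this chain reversible with respect to the distribution proportional to $\pi Z_\alpha$, as Du et al. show.

**Example (Two Words).** Let $\varphi,\Phi$ be the standard normal density and distribution function, and set

$$Q=1-\Phi,\qquad h=\varphi/Q,\qquad m(s)=h(s)-s.$$

Take $\mathcal V=\{0,\Delta\}$ and $U(v)=v$. With $a=\Delta/2\sigma$ and $t=\eta/\sigma$, chain (2) moves up with probability $Q(a+t)$ and down with probability $Q(a-t)$. Since $(\log Q)'=-h$,

$$\log\frac{\nu(0)}{\nu(\Delta)}=\kappa\Delta+\int_{-t}^{t}m(a+s)\,ds.\tag{3}$$

The target value is $\Delta$. For MuCoLa, the first term supplies half of it. The integral can supply the other half at a well-chosen step size, but that step size depends on $\Delta$.

## 4 Background: Accuracy and Mixing

For a chain with kernel $P$, we measure the time needed to approach the *target*:

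$$T(\varepsilon)=\inf\{t:\max_x d_{\rm TV}(P^t(x,\cdot),\pi)\le\varepsilon\}.$$

The mixing time $t_{\rm mix}(\varepsilon)$ is defined with $\nu$ in place of $\pi$. If $T(\varepsilon)<\infty$, averaging over $x\sim\nu$ gives $d_{\rm TV}(\nu,\pi)\le\varepsilon$. We take $\varepsilon\le1/2$ throughout. Positive constants $c,C$ may change between lines.

We use five standard facts.

**(F1) Gaussian tails** (see Sampford, 1953). The function $m$ is positive and decreasing, with $c/(1+s)\le m(s)\le1/s$ for $s>0$. Also $h'(s)\to1$ as $s\to\infty$.

**(F2) Bias accumulates.** Uniformly for $q$ in a compact subset of $(0,1)$,
$$d_{\rm TV}(\mathrm{Bin}(n,q),\mathrm{Bin}(n,q'))\ge c\min(1,\sqrt n\,|q-q'|).$$
Indeed, $\Pr[\mathrm{Bin}(n,s)\ge\lceil nq\rceil]$ increases in $s$. By Stirling's formula, its derivative is at least $c\sqrt n$ for $|s-q|\le c/\sqrt n$.

**(F3) Independent chains.** Suppose $N$ independent chains have stationary probabilities within factors $1+O(\delta)$ of their targets, and transition probabilities at least $\theta$. The product has bias $O(\sqrt N\delta)$, by additivity of relative entropy and Pinsker's inequality. By coupling, it has $t_{\rm mix}(\varepsilon)\le\lceil\theta^{-1}\log(N/\varepsilon)\rceil$.

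**(F4) Markov chain tree theorem** (see Anantharam and Tsoucas, 1989). For a finite irreducible chain,
$$\nu(x)\propto\sum_\tau\prod_{y\ne x}P(y,\tau_x(y)).$$
Here $\tau$ ranges over spanning trees of the state space, and $\tau_x(y)$ follows $y$ on the path in $\tau$ toward $x$.

**(F5) Slepian's inequality** (Slepian, 1962). For a centered Gaussian vector with unit variances, $\Pr[Y_k\le t_k\text{ for all }k]$ is nondecreasing in the correlations.

## 5 Faithfulness of Projected Samplers

### 5.1 The Small-step Limit

**Theorem 1.** *Fix a vocabulary, a length $N$, a quadratic energy $U$ and $\kappa>0$. For chain (2) with $\eta=\kappa\sigma^2$, as $\sigma\to0$,*

$$\nu(x)=\pi_\kappa(x)\big(1+O(\sigma^2)\big)\qquad\text{for all }x.$$

*In particular, MuCoLa's stationary distribution converges to $\pi_{1/2}$. With $\kappa=1$, it converges to $\pi$.*

*Proof Idea.* A word changes once the noise carries it halfway to a neighbor, so the gradient acts over only half of the edge. Minimum spanning trees dominate (F4), and along their edges no third word interferes. See Appendix B.

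On the Ising example of Du et al., MuCoLa therefore converges to the Ising model with coupling $\beta/2$.

### 5.2 A Lower Bound for Every Vocabulary

**Theorem 2.** *For every vocabulary there are convex polynomials $U_1,\dots,U_4$ of degree at most two and constants $c,C,\varepsilon_0>0$ with the following property. Let $4\mid N$, and let $U$ be the sum over positions that uses each $U_i$ at $N/4$ positions. For $\varepsilon\le\varepsilon_0$:*

*(a) At every step size, MuCoLa has $d_{\rm TV}(\nu,\pi)\ge1-2e^{-cN}$.*

*(b) For every $\eta$ and $\sigma$, chain (2) has $T(\varepsilon)\ge c\exp(c\sqrt N/\varepsilon)$.*

*(c) Some choice with $\eta=\sigma^2$ has $T(\varepsilon)\le\exp(C\sqrt N/\varepsilon)$. For each fixed $p\ge1$, unadjusted $p$-NCG with a suitable step size has $T(\varepsilon)\le(\sqrt N/\varepsilon)^{C_p}$.*

The parameters in (b) may depend on the target, on $N$ and on $\varepsilon$.

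*Proof Idea.* One energy forces $\sigma$ to be small, and a second forces $\kappa\in(1/2,2)$. The other two detect the curvature of $\log Q$, which leaves a bias of order $\sigma^2$ that $\eta$ cannot cancel. See Appendix C.

Both chains have exponentially small transition rates. The difference is that the bias of $p$-NCG is exponentially small too. With unequally spaced words, the lower bound holds even for a linear energy.

**Proposition 1.** *Let $\mathcal V=\{0,1\}\times\{0,2\}$, and let $U(x)$ be the sum of all coordinates of $x$. There are absolute constants $c,\varepsilon_0>0$ such that chain (2) has $T(\varepsilon)\ge c\exp(c\sqrt N/\varepsilon)$ for all $N,\eta,\sigma$ and all $\varepsilon\le\varepsilon_0$.*

### 5.3 Other Noise Distributions

Could a different noise law remove the bias? For $K\ge1$, consider the box

$$\mathcal B_K=\prod_{k=0}^K\{0,\,1+k/K\}\subset\mathbb R^{K+1}.$$

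Replace $\sigma\xi$ in (2) by vectors $\zeta_n$ that are i.i.d. across positions and steps. We require only that the coordinates of $\zeta_n$ have the same marginal law. This covers all rotation-invariant noise and all noise with i.i.d. coordinates. Ties in the projection are broken toward $0$.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix $K$, $N$ and $\varepsilon\le\varepsilon_0$, and then any $\eta$ and any such noise law. Over the energies $U(x)=\lambda\|x\|^2$ on $\mathcal B_K^N$,*

$$\sup_{\lambda\in[0,1]}T(\varepsilon)\ge c\exp\big(c\min\{K,\sqrt N/\varepsilon\}\big).$$

*Unadjusted $2$-NCG with one step size has $T(\varepsilon)=O\big((NK/\varepsilon^2)^2\log(NK/\varepsilon)\big)$ for all these energies.*

Here the sampler may be designed for the vocabulary, but not for $\lambda$. Taking $K=\lceil\sqrt N/\varepsilon\rceil$ gives an exponential separation.

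*Proof Idea.* Accuracy imposes an approximate functional equation on the logarithm of the noise tail. Its three-point consistency condition forces $\eta$ to be small, which makes the tail exponentially thin. See Appendix D.

### 5.4 Large Vocabularies

For large vocabularies, the doubled temperature can appear well before the chain freezes. Assume:

- The embeddings are unit vectors, with $|v\cdot w|\le\rho$ for $v\ne w$.
- $U$ is affine in each position separately.
- $|\nabla_nU(x)\cdot v|\le B$ for all texts $x$, positions $n$ and words $v$.

For one-hot embeddings, every positive target has an energy that is affine in each position, namely its multilinear extension.

**Theorem 4.** *Under these assumptions, there are $C,\omega_0$ depending only on $N$ and $B$ such that the following holds. Let $0<\kappa\le1$ and*

$$1/\sigma=\sqrt{2\log V}+\omega,\qquad \omega\ge\omega_0,\qquad\rho\le\sigma^2.$$

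*Then chain (2) with $\eta=\kappa\sigma^2$ satisfies*

$$d_{\rm TV}(\nu,\pi_\kappa)\le C\Big(\frac\sigma\omega+e^{-\omega^2/8}+\frac\rho{\sigma^2}\Big),\qquad t_{\rm mix}(\varepsilon)\le Ce^{\omega^2}\log\frac1\varepsilon.$$

*Proof Idea.* For orthonormal words, the forward and backward transition integrals differ only by a slowly varying factor. Slepian's inequality transfers this to nearly orthogonal words. See Appendix E.

The threshold $\sqrt{2\log V}$ is the typical maximum of $V$ independent normals. For orthonormal words, it separates steps that usually keep a word from steps that usually replace it.

Taking $\kappa=1$ and $\omega^2=8\log(C'/\varepsilon)$ gives a positive result. For a sufficiently large $C''=C''(N,B)$, if $\log V\ge C''/\varepsilon^2$ and $\rho\log V\le\varepsilon/C''$, then the repaired sampler has $T(\varepsilon)\le C''\varepsilon^{-9}$.

## 6 Conclusions and Future Work

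On log-quadratic targets, projection and normalization can both be made faithful in the small-step limit, but their costs can differ exponentially. Our lower bounds concern constant parameters without a Metropolis step. They do not cover annealing schedules, such as the one Kumar et al. use in practice. It also remains open how well large vocabularies can be sampled when $N$ grows.

## A Related Works

**Gradient-based Sampling.** The symmetry supplied by (1) underlies the analyses of Zhang et al. (2022a) and Du et al. (2023), which build on Zanella (2020). Rhodes and Gutmann (2022) introduced NCG. Dai Pra et al. (2012) showed that a normalized parallel Ising chain is accurate under weak dependence when its flip rate is $o(N^{-1/2})$. Gissler et al. (2026) identify small-step limits on the hypercube and adjust the score to obtain the right one. All these analyses concern normalized kernels.

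**Rounding and Projection.** Zhang et al. (2022b) show that quantization can bias Langevin dynamics at small step sizes, in a setting with stochastic rounding and continuous targets. For nearest-word projection, the closest work is the numerical example of Du et al. We know of no earlier limit law or running-time lower bound for this chain.

**Techniques.** Spanning-tree asymptotics are due to Freidlin and Wentzell (1984). That minimum spanning trees consist of Gabriel edges is classical (Matula and Sokal, 1980). The role of $\rho\log V$ parallels Berman's (1964) condition for Gaussian maxima.

## B Proof of Theorem 1

In a finite Euclidean set, $\{x,y\}$ is a *Gabriel edge* if the closed ball with diameter $xy$ contains no third point. Such a third point would be strictly closer to both $x$ and $y$ than they are to each other. Hence closest pairs are Gabriel edges. By an edge exchange, so is every edge of a spanning tree that minimizes the sum of squared lengths.

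**Lemma 1.** *Fix a finite Euclidean set $S$ and a bound on $\|g\|$. For distinct $x,y\in S$, put*

$$\ell=\|y-x\|,\qquad a=\ell/2\sigma,\qquad t=\sigma g\cdot(y-x)/\ell,$$

*and let $q=\Pr[\operatorname{proj}_S(x-\sigma^2g+\sigma\xi)=y]$. As $\sigma\to0$, uniformly in $g$:*

*(i) $q\le Q(a+t)$.*

*(ii) For a Gabriel edge, $q=Q(a+t)(1-O(e^{-c/\sigma^2}))$.*

*(iii) $Q(a+t)=Q(a)e^{-g\cdot(y-x)/2}(1+O(\sigma^2))$.*

*Proof.* The open half-space $H$ of points closer to $y$ than to $x$ has probability $Q(a+t)$. This proves (i).

For a Gabriel edge, there is $r>0$ such that all points of $H$ within distance $r$ of the midpoint project to $y$. Every other $z\in H$ has $\|z-x\|^2\ge\ell^2/4+r^2$. For small $\sigma$, those points have probability at most $\exp(-\ell^2/8\sigma^2-r^2/4\sigma^2)$. Since $Q(a+t)\asymp\sigma e^{-\ell^2/8\sigma^2}$, this proves (ii).

Finally,
$$\log\frac{Q(a+t)}{Q(a)}=-at-\frac{t^2}2-\int_0^tm(a+s)\,ds.$$
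Here $at=g\cdot(y-x)/2$, and the other two terms are $O(\sigma^2)$ by (F1). ∎

*Proof of Theorem 1.* Define

$$W(x,y)=Q\Big(\frac{\|y-x\|}{2\sigma}\Big)\exp\Big(-\kappa U(x)-\frac\kappa2\nabla U(x)\cdot(y-x)\Big).$$

By (1), $W$ is symmetric. Apply Lemma 1 with $S=\mathcal V^N$ and $g=\kappa\nabla U(x)$. It gives

$$e^{-\kappa U(x)}P(x,y)\le W(x,y)(1+O(\sigma^2)),$$

with equality on Gabriel edges. Multiplying (F4) by the constant $\prod_ye^{-\kappa U(y)}$ yields

$$\nu(x)\propto e^{-\kappa U(x)}\sum_\tau\prod_{y\ne x}e^{-\kappa U(y)}P(y,\tau_x(y)).$$

We have $W(x,y)\asymp\sigma e^{-\|y-x\|^2/8\sigma^2}$, and all spanning trees have the same number of edges. So trees that do not minimize the sum of squared lengths contribute a fraction $O(e^{-c/\sigma^2})$ of the sum.

Each minimizing tree has only Gabriel edges. It therefore contributes $(1+O(\sigma^2))\prod_{e\in\tau}W(e)$, and this product does not depend on $x$. Normalizing proves the theorem. ∎

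## C Proofs of Theorem 2 and Proposition 1

Let $v_0,v_1$ be a closest pair of words, at distance $\Delta$, and put $b=v_1-v_0$. Define

$$U_1(v)=b\cdot v,\quad U_2(v)=\|v-v_0\|^2,\quad U_3=2U_2,\quad U_4=\Lambda U_2.$$

The positions evolve independently. Write $\pi^i,\nu^i$ for the target and stationary distributions of a position of type $i$. Put

$$\delta=\max_id_{\rm TV}(\nu^i,\pi^i),\qquad a=\Delta/2\sigma.$$

**Claim.** *For suitable $\Lambda$ and $\delta_0>0$, the condition $\delta\le\delta_0$ implies $1/2<\kappa<2$ and $\sigma^2\le C\delta$.*

Steps 2 and 3 below require $\sigma\le\sigma_0$ for a small $\sigma_0$ that depends only on $\mathcal V$. We fix $\sigma_0$ first.

**Step 1: the noise is small.** Let $q_0=Q(\Delta/2\sigma_0)$. Choose $\Lambda$ so that $\pi^4(v_0)\ge1-q_0/4$, and take $\delta_0\le q_0/4$.

Since $\nabla U_4(v_0)=0$, the chain leaves $v_0$ with probability at least $Q(a)$, whatever $\eta$ is. Stationarity gives

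$$\nu^4(v_0)Q(a)\le1-\nu^4(v_0)\le q_0/2.$$

As $\nu^4(v_0)>1/2$, we obtain $Q(a)<q_0$. Thus $\sigma<\sigma_0$.

**Step 2: the drift has order $\sigma^2$.** Keeping $\nu^1$ fixed, define

$$F(u)=\sum_v\nu^1(v)\,\mathbb E\big[b\cdot(\operatorname{proj}(v-ub+\sigma\xi)-v)\big].$$

Stationarity gives $F(\eta)=0$. Adding the two nearest-point inequalities shows that $(\operatorname{proj}z-\operatorname{proj}z')\cdot(z-z')\ge0$. Hence $F$ is nonincreasing.

Evaluate $F$ at $u=k\sigma^2$ for $k\in\{1/2,2\}$. By Lemma 1, pairs at distance greater than $\Delta$ are negligible. Put $s=b\cdot(w-v)$, so that $\pi^1(w)=\pi^1(v)e^{-s}$. Summing over unordered closest pairs gives

$$\frac{F(k\sigma^2)}{Q(a)}=\sum_{\{v,w\}}\pi^1(v)\,s\,e^{-ks/2}\big(1-e^{(k-1)s}\big)+O(\delta+\sigma^2).$$

Every nonzero summand has the sign of $1-k$, and the summand for $\{v_0,v_1\}$ is nonzero. For small $\sigma_0$ and $\delta_0$, it follows that $F(\sigma^2/2)>0>F(2\sigma^2)$. Therefore $1/2<\kappa<2$.

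**Step 3: a bias of order $\sigma^2$ remains.** Consider the energy $\lambda\|v-v_0\|^2$ for $\lambda\in\{1,2\}$, and put $t=2\kappa\sigma\Delta$.

Let $w$ be any word at distance $\Delta$ from $v_0$. By Lemma 1, the transitions $v_0\to w$ and $w\to v_0$ have probabilities $Q(a)$ and $Q(a-\lambda t)$, up to factors $1+O(e^{-c/\sigma^2})$. Transitions between $v_0$ and more distant words have probability $O(Q(a)e^{-c/\sigma^2})$.

Each such $w$ has target mass $e^{-\lambda\Delta^2}$ times that of $v_0$. Define $f(s)=\log Q(a-s)-\log Q(a)$. Equating the flows into and out of $v_0$ gives

$$f(\lambda t)=\lambda\Delta^2+O(\delta+e^{-c/\sigma^2}),\qquad\lambda=1,2.$$

For small $\sigma_0$, (F1) gives $f''(s)=-h'(a-s)\le-1/2$ on $[0,2t]$. Since $f(0)=0$ and $t\ge\sigma\Delta$,

$$\sigma^2\Delta^2/2\le t^2/2\le2f(t)-f(2t)\le C(\delta+e^{-c/\sigma^2}).$$

The exponential term is absorbed when $\sigma_0$ is small. This proves the claim.

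**Part (a).** MuCoLa has $\kappa=1/2$, so $\delta>\delta_0$. For some type, some set of words has probabilities under $\nu^i$ and $\pi^i$ that differ by more than $\delta_0$. Apply Hoeffding's inequality to its frequency among the $N/4$ positions of that type. The two product laws are then at distance at least $1-2e^{-N\delta_0^2/8}$.

**Part (b).** Suppose $T(\varepsilon)<\infty$. For small $\varepsilon_0$, applying (F2) to each word and type gives $\delta\le C\varepsilon/\sqrt N\le\delta_0$. The claim yields $a^2\ge c\sqrt N/\varepsilon$.

Start a position of type 2 at $v_0$. It leaves with probability at most $VQ(a)$ per step. We may assume $\pi^2(v_0)\le1-2\varepsilon_0$. Then

$$T(\varepsilon)\ge\frac{\varepsilon_0}{VQ(a)}\ge c\,e^{a^2/2},$$

which proves (b).

**Part (c).** With $\kappa=1$, Theorem 1 gives relative bias $O(\sigma^2)$ at each position. Every one-position transition has probability at least $e^{-C/\sigma^2}$, since each Voronoi cell contains a fixed ball. Take $\sigma^2=c\varepsilon/\sqrt N$ and apply (F3).

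For $p$-NCG, each one-position normalizer is $1+O(e^{-c/\alpha})$, so the relative bias is $O(e^{-c/\alpha})$. Every one-position transition has probability at least $ce^{-C/\alpha}$. Choose $e^{-c/\alpha}$ to be a small multiple of $\varepsilon/\sqrt N$ and apply (F3). ∎

*Proof of Proposition 1.* Each coordinate is the two-word chain of Section 3. Suppose $T(\varepsilon)<\infty$, and put

$$\delta=\varepsilon/\sqrt N,\qquad a=1/2\sigma,\qquad t=\eta/\sigma,\qquad I(u)=\int_{-t}^tm(u+s)\,ds.$$

By (F2) and (3),

$$2at+I(a)=1+O(\delta),\qquad4at+I(2a)=2+O(\delta).$$

The first equation forces $t>0$. Since $m$ is positive and decreasing,

$$t\,m(a)\le I(a)\le2I(a)-I(2a)=O(\delta).$$

Thus $2at=1+O(\delta)$. By (F1), $1/(a(1+a))=O(\delta)$, so $a^2\ge c/\delta$.

A first coordinate started at $0$ leaves with probability at most $Q(a)$ per step. Its target probability of being $0$ is less than $3/4$. Hence $T(\varepsilon)\ge ce^{a^2/2}$. ∎

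## D Proof of Theorem 3

Assume $T(\varepsilon)<\infty$ for every $\lambda\in[0,1]$, and put $\delta=\varepsilon/\sqrt N$. Let $\zeta$ have the common marginal law of the noise. Define

$$R(s)=\Pr[\zeta>s],\qquad L(s)=\Pr[\zeta\le-s],\qquad\psi=-\log L.$$

The function $\psi$ is nonnegative and nondecreasing. The half side lengths of $\mathcal B_K$ form a grid of spacing $1/2K$ on $[1/2,1]$.

**A functional equation.** The coordinate with half side length $r$ is a Markov chain on $\{0,2r\}$. It moves up with probability $R(r)$ and down with probability $L(r-4\lambda\eta r)$. Both are positive, since an absorbing state would contradict accuracy. Its $N$ copies are independent, so (F2) gives

$$\log L(r-4\lambda\eta r)-\log R(r)=4\lambda r^2+O(\delta).$$

Subtracting the case $\lambda=0$ gives

$$\psi(r)-\psi(r-4\lambda\eta r)=4\lambda r^2+O(\delta).$$

Taking $\lambda=1$ shows that $\eta>0$. Since $4r\ge2$, for every grid point $r$ we have

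$$\psi(r)-\psi(r-w)=rw/\eta+O(\delta),\qquad0\le w\le2\eta.\tag{4}$$

**The step is small.** Let $s$ be the largest multiple of $1/2K$ that is at most $\min(\eta,1/2)$. Take (4) at $(r,w)=(1,s+\eta)$, and subtract its instances at $(1,s)$ and $(1-s,\eta)$. The left sides cancel, leaving $s=O(\delta)$.

For small $\varepsilon_0$, this gives $s<1/2$. Hence

$$\eta<s':=s+1/2K\le C\delta+1/2K.$$

**The tail is thin.** Apply (4) with $w=\eta$ at the grid points $r=1,1-s',1-2s',\dots$ in $[1/2,1]$. There are at least $1/(2s')$ such points. The intervals $[r-\eta,r]$ are disjoint, and $\psi$ increases by at least $1/2-O(\delta)\ge1/4$ on each. Therefore

$$\psi(1)\ge1/(8s')\ge c\min(K,1/\delta).$$

For $\lambda=0$, the coordinate with $r=1$ leaves the value $2$ with probability $e^{-\psi(1)}$ per step. This value has target probability $1/2$. Thus $T(\varepsilon)\ge(1/2-\varepsilon)e^{\psi(1)}$.

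**The upper bound.** The $2$-NCG kernel factorizes over all $N(K+1)$ coordinates. Uniformly in $\lambda$, each has relative bias $O(e^{-1/(2\alpha)})$ and transition probabilities at least $ce^{-2/\alpha}$. Take $e^{-1/(2\alpha)}=c\varepsilon/\sqrt{NK}$ and apply (F3). ∎

## E Proof of Theorem 4

Put $b=\sqrt{2\log V}$, $a=1/\sigma=b+\omega$ and $s=\kappa/a$. Constants depend only on $N$ and $B$, and $\omega_0$ is sufficiently large.

Fix a position $n$ with current word $v_i$, and let $g_k=\nabla_nU(x)\cdot v_k$. The numbers $g_k$ do not depend on $i$. Replacing $v_i$ by $v_j$ changes $U$ by $g_j-g_i$. The next word maximizes the score

$$a\,v_k\cdot v_i-sg_k+v_k\cdot\xi.$$

**Step 1: orthonormal words.** In this case, the probability of moving to $v_j\ne v_i$ is

$$p_{ij}=\int\varphi(z+sg_j)\,\Phi(z-a+sg_i)\prod_{k\ne i,j}\Phi(z+sg_k)\,dz.\tag{5}$$

Let $z_0=b+\omega/2$. Consider the event that only score $j$ exceeds $z_0$. The scores other than $i,j$ all stay below $z_0$ with probability at least $1-VQ(b)\ge1/2$. Hence

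$$p_{ij}\ge\tfrac12Q(z_0+B)\,Q(\omega/2+B)\ge e^{-z_0^2/2-\omega^2/8-Ca}\ge e^{-a^2}.\tag{6}$$

Let $z_1=b+7\omega/8$. The part of (5) over $z>z_1$ is at most $e^{-z_1^2/2+Ca}$. Since

$$\frac{z_1^2-z_0^2}2-\frac{\omega^2}8=\frac{3b\omega}8+\frac{17\omega^2}{128}\ge\frac{a\omega}8,$$

that part is at most $e^{-a\omega/16}p_{ij}$.

On the remaining range, write $\Phi(z-a+sg_i)=(\varphi/h)(a-z-sg_i)$. Because $sa=\kappa$, expanding the squares shows that

$$e^{-\kappa g_i}\,\varphi(z+sg_j)\,\varphi(a-z-sg_i)$$

is symmetric in $i$ and $j$. So the integrands of $e^{-\kappa g_i}p_{ij}$ and $e^{-\kappa g_j}p_{ji}$ have ratio $h(a-z-sg_j)/h(a-z-sg_i)$.

For $z\le z_1$, both arguments exceed $\omega/16$, and they differ by at most $2B/a$. Since $(\log h)'=m$, (F1) gives

$$e^{-\kappa g_i}p_{ij}=e^{-\kappa g_j}p_{ji}\big(1+O(1/(a\omega))\big).\tag{7}$$

**Step 2: a stability estimate.** Suppose $0\le G\le1$ and $J=\int\varphi G\ge e^{-a^2}$. If $|\lambda-1|\le\theta/a^2$ and $|u|\le\theta/a$, with $\theta=O(1)$, then

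$$\int\lambda^{-1}\varphi\big((z-u)/\lambda\big)G(z)\,dz=J\big(e^{O(\theta)}+O(e^{-a^2})\big).\tag{8}$$

Indeed, the two densities have ratio $e^{O(\theta)}$ on $|z|\le3a$. Each has mass at most $e^{-2a^2}$ elsewhere.

To bound (5) above or below, replace every $sg_k$ with $k\ne j$ by $B/a$ or by $-B/a$. Shifting $z$ and using (8) shows that $p_{ij}$ is within constant factors of its value at $g=0$. Thus

$$p_{ij}\asymp\delta/V,\qquad\delta:=\Pr\Big[\max_{k\ne i}Z_k>a+Z_i\Big],\tag{9}$$

where the $Z_k$ are independent standard normals.

This event requires the maximum to exceed $b+\omega/2$ or $Z_i$ to be below $-\omega/2$. Conversely, the maximum exceeds $b-2$ with probability at least $c$, and independently $Z_i<-\omega-2$ with probability $Q(\omega+2)$. Hence

$$ce^{-\omega^2}\le\delta\le2e^{-\omega^2/8}.\tag{10}$$

**Step 3: nearly orthogonal words.** Put $\mu_k=a\mathbf 1_{k=i}-sg_k$. Word $j$ wins exactly when, for all $k\ne j$,

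$$Y_k:=\frac{(v_k-v_j)\cdot\xi}{\|v_k-v_j\|}\le\frac{\mu_j-\mu_k}{\sqrt2}+O(\rho a),$$

where the error terms are deterministic. The $Y_k$ have unit variances and correlations $1/2+O(\rho)$.

By (F5), this probability lies between those obtained with a common correlation $r=1/2\pm C\rho$ and a common threshold error $\pm C\rho a$. An equicorrelated vector can be written as $\sqrt{1-r}\,Z_k-\sqrt r\,Z_0$. Conditioning on $Z_0$, and enlarging the threshold error if necessary, gives upper and lower bounds of the form

$$\int\lambda^{-1}\varphi\big((z-u)/\lambda\big)\prod_{k\ne j}\Phi(z+\mu_j-\mu_k)\,dz,$$

with $\lambda=1+O(\rho)$ and $u=O(\rho a)$.

At $\lambda=1$ and $u=0$, this integral is $p_{ij}$. By (6) and (8), the true transition probability is $p_{ij}\big(e^{O(\rho a^2)}+O(e^{-a^2})\big)$. Since $\rho a^2\le1$, estimate (9) still holds. Estimate (7) holds with relative error $O(\beta)$, where

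$$\beta=1/(a\omega)+\rho a^2.$$

**Step 4: the full chain.** Moves that change at least two positions have total probability $O(\delta^2)$. Moves that change one position have total probability $O(\delta)$. They satisfy detailed balance for $\pi_\kappa$ up to relative error $O(\beta+\delta)$. Therefore

$$d_{\rm TV}(\pi_\kappa P,\pi_\kappa)\le C\delta(\beta+\delta).\tag{11}$$

By (9), two copies of the chain can be coupled independently at each position and step as follows:

- With probability $c\delta$, both receive the same uniformly random word.
- With probability $1-C\delta$, both keep their words.
- Otherwise, each follows its residual transition law.

Let $t_0=\lceil1/\delta\rceil$. With probability at least $c'>0$, during $t_0$ steps every position is refreshed and no residual transition occurs. On that event the copies agree. So $P^{t_0}$ contracts total variation by a factor $1-c'$.

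Together with (10), this proves the mixing bound. Together with (11), it gives

$$d_{\rm TV}(\nu,\pi_\kappa)\le\frac{t_0}{c'}\,d_{\rm TV}(\pi_\kappa P,\pi_\kappa)\le C(\beta+\delta),$$

which is the stated bias bound. ∎
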